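# The Capacitated Arc Routing Problem with a Fixed Fleet and One Spare Vehicle: A Tight Approximation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golden and Wong showed in 1981 that the Capacitated Arc Routing Problem (CARP) cannot be approximated within a factor smaller than 3/2 unless P = NP. We prove that this is the exact threshold when the number $K\ge2$ of vehicles is fixed and a spare vehicle is allowed. For fixed $K$ and $\varepsilon>0$, we give a polynomial algorithm for all undirected instances that are feasible with $K$ vehicles. Its routes respect the capacity and cost at most $3/2+\varepsilon$ times the optimum. The spare vehicle is loaded to at most a fraction $\varepsilon$ of its capacity; without it, even finding a feasible solution is NP-hard.

The graph, the required edges and the demands are arbitrary, so the result includes unsplittable vehicle routing with a fixed fleet in any metric. The best earlier ratio known to us is 5/2, which holds for any number of vehicles. The proof charges the losses due to routing and to packing to essentially disjoint parts of the optimal cost.

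**Keywords:** arc routing, vehicle routing, approximation algorithms, generalized assignment

## 1. Introduction

When a small fleet collects refuse or spreads salt along the streets of a district, two decisions have to be made together: which streets each vehicle serves, and how it travels among them. Each decision is hard by itself. This paper determines how much accuracy must be lost when both are made in polynomial time.

The Capacitated Arc Routing Problem (CARP) of Golden and Wong [6] is given by a connected undirected graph $G=(V,E)$, a depot (node 1), rational costs $c_e\ge0$, an integer capacity $Q$ and integer demands $0\le d_e\le Q$. All numbers are written in binary. The edges of positive demand form the set $R$ of *required edges*. A *route* is a closed walk through the depot that *services* some of the required edges it traverses. Its other traversals are *deadheading*, and its *load* is the demand it services. A *$K$-route* consists of $K$ routes, possibly trivial, with loads at most $Q$, that together service each required edge once. We write OPT for the least cost of a $K$-route.

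Belenguer and Benavent [1], whose test instances have between two and ten vehicles, separate the CARP into a Generalized Assignment Problem (GAP) and one Rural Postman Problem (RPP) for each vehicle. The number 3/2 is attached to both parts. The assignment part makes every ratio below 3/2 NP-hard to obtain [6]. The RPP contains the metric Traveling Salesman Problem (TSP), and Frederickson's ratio 3/2 for it [4] has been lowered by a very small constant by Li et al. [10]. One might therefore expect an algorithm for the CARP to suffer both losses.

Jansen [8] and Wøhlk [14] obtained the ratio 7/2 for the CARP with no limit on the fleet. Zhao and Xiao [15] recently reached $2+\ln2+\varepsilon$, and 2 for unit demands. Wang [13] then reached 5/2 for general demands. We know of no published improvement of these ratios for a fixed number of vehicles. For the Capacitated Vehicle Routing Problem (CVRP) with unsplittable demands, a special case of the CARP, Mathieu and Zhou [11] attain $3/2+\varepsilon$ on trees. Grandoni et al. [7] attain $2+\varepsilon$ in the Euclidean plane, and their method loses the factor 2 even when the number of routes is bounded.

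We show that, for fixed $K$, the two losses do not accumulate. In polynomial time one can find $K+1$ routes that respect the capacity and cost at most $(3/2+\varepsilon)\,\mathrm{OPT}$. For $K\ge2$, the constant cannot be lowered and the spare vehicle cannot be avoided, unless P = NP. The same algorithm needs no spare vehicle if the demands are unit or the loads may reach $(1+\varepsilon)Q$. Its ratio is then $\alpha+\varepsilon$, where $\alpha$ is the ratio available for the RPP. The degree of the polynomial depends on $K$ and $\varepsilon$, and we make no claim when $K$ is part of the input.

The idea is to join a bounded number of edges of each optimal route into a polygon. Let $\sigma$ be the total length of these polygons. Dynamic programming recovers almost all of this length without loss, so the RPP algorithm loses only about $(\alpha-1)(\mathrm{OPT}-\sigma)$. The assignment part leaves at most $K-1$ edges over, and the spare vehicle services them at a cost of about $\sigma/2$. For $\alpha\le3/2$, these two amounts add up to at most $\mathrm{OPT}/2$.

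Several tools come from earlier work. The recursive guessing of sparsely crossed cuts is due to Traub et al. [12], who reduce uncapacitated problems with a bounded interface to the TSP. They build on the dynamic program of Blum et al. [3]. Our cuts are the moats of Goemans and Williamson [5], and we round assignments at a vertex of a polytope, as Lenstra et al. [9] do. An additional route paid for by half of the optimal cost also appears, on trees, in [11]. Our contribution is a decomposition within which loads can be redistributed cheaply, together with the accounting that keeps the two losses apart.

Section 2 introduces a distance between required edges and bounds the cost of rerouting part of a solution. In Section 3 we decompose an optimal $K$-route into blocks of small total diameter. Sections 4 and 5 treat the routing part and the assignment part, respectively. Section 6 proves the main result and compares it with the cutting plane bound of [1].

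Let $I=\{1,\dots,K\}$ and $n=|R|\ge1$. We write $\operatorname{dist}(u,v)$ for the shortest path distance in $G$, and $c(A)$ for the cost of an edge set $A$. A *constant* may depend on $K$ and $\varepsilon$. We fix a deterministic polynomial algorithm $\mathcal A$ for the RPP with ratio $\alpha$. Given $S\subseteq R$, it returns a closed walk $\mathcal A(S)$ that traverses every edge of $S$ and costs at most $\alpha$ times the minimum. By [4], we may assume that $1\le\alpha\le3/2$.

## 2. Routes as sequences of required edges

A route can be described by the sequence of oriented edges that it services, with shortest paths used in between. Deleting an edge from the sequence does not increase the cost.

Represent the depot by an artificial loop $o$ of cost zero. For distinct $e,f\in R\cup\{o\}$, define

$$\rho(e,f)=\frac{c_e+c_f}{2}+\min\{\operatorname{dist}(u,v): u\text{ an end of }e,\ v\text{ an end of }f\},$$

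and let $\rho(e,e)=0$. The two ends of any edge $f$ are at distance at most $c_f$, so $\rho$ satisfies the triangle inequality. For $e\ne f$, any end $u$ of $e$ and any end $v$ of $f$,

$$c_e\le2\rho(e,f),\qquad \operatorname{dist}(u,v)\le2\rho(e,f).\tag{1}$$

A route that services $f$ can also service $e$ at an additional cost of at most $4\rho(e,f)$. It does so by a closed excursion that uses $f$, $e$ and a shortest path between them at most twice each.

Until the end of the proof of Theorem 6.1, we assume that a $K$-route exists and fix an optimal one, the *reference solution*. It is used only in the analysis. Two edges $e,f$ that one of its vehicles services consecutively form a *link*. If the service of $e$ ends at $u$ and that of $f$ starts at $v$, the link has *weight*

$$w(e,f)=c_e/2+\operatorname{dist}(u,v)+c_f/2\ \ge\ \rho(e,f).$$

For a nonempty set $S\subseteq R$ we use the following notation.

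- $L(S)$ is the set of links with both edges in $S$, and $\ell(S)$ is their total weight. Note that $\ell(R)\le\mathrm{OPT}$.
- A *run* of $S$ is a maximal sequence of consecutively serviced edges that all belong to $S$. We regard it as the walk from the start of its first edge to the end of its last edge. The total cost of the runs is $c^*(S)$.
- $T(S)$ is the set of first and last edges of the runs.
- $T^+(S)$ is $T(S)$ together with one edge of $S$ at maximum $\rho$-distance from $T(S)$, ties being broken by a fixed rule.
- $\mu(S)$ is the $\rho$-length of a minimum spanning tree on $T^+(S)$.

For $T\subseteq R$, let $H(T)$ be the following connected subgraph of $G$. It contains the edges of $T$ and, for each pair joined in a minimum spanning tree on $T$, a shortest path between their nearest ends.

**Theorem 2.1.** *Let $S\subseteq R$ with $|S|\ge2$.*

(a) *Any $e,f\in S$ satisfy $\rho(e,f)\le3\mu(S)$, and any two ends of edges of $S$ are at distance at most $6\mu(S)$.*

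(b) *The graph $H(T^+(S))$ costs at most $2\mu(S)$.*

(c) *The walk $\mathcal A(S)$ costs at most $c^*(S)+(\alpha-1)\ell(S)+7\mu(S)$.*

**Proof:** We omit the argument $S$.

(a) The edge farthest from $T$ belongs to $T^+$, so every edge of $S$ is within $\mu$ of $T$. Two members of $T$ are also within $\mu$ of each other. This gives the first claim, and the second follows from (1).

(b) Since $|S|\ge2$, we have $|T|\ge2$, and every member of $T^+$ has positive degree in the spanning tree. Hence $\mu$ is at least $c(T^+)/2$ plus the cost of the connecting paths.

(c) Superimpose the runs and one copy of $H=H(T^+)$. The resulting multigraph is connected, and all its odd nodes lie in $H$. Since $H$ is connected, a second copy of some of its edges makes all degrees even. Thus $\mathcal A(S)$ costs at most $\alpha(c^*+4\mu)$. Moreover, $c^*\le\ell+c(T)\le\ell+2\mu$. The claim follows from $\alpha\le3/2$. □

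## 3. A decomposition of the optimal solution

We look for a partition of $R$ in which the values $\mu$ have a small sum. Its parts must come from a family that can be listed without knowing the reference solution.

A *ball* is a set $\{f\in R:\rho(e,f)\le t\}$ with $e\in R$ and $t\ge0$. There are at most $n^2$ different balls. Let $\mathcal S_m$ be the family of subsets of $R$ that can be formed from at most $m$ balls and singletons by unions, intersections and complements. For constant $m$, this family can be listed in polynomial time.

A set is *$m$-simple* if it belongs to $\mathcal S_m$ and has at most $m$ runs. A partition of $S$ has *width at most $m$* if it can be obtained by repeatedly splitting a set in two, starting from $S$, so that every set that occurs is $m$-simple. A link *crosses* a set if exactly one of its two edges is in the set. A partition *cuts* a link if the two edges lie in different parts.

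**Theorem 3.1.** *Let $S$ be $m$-simple, and let $\mathcal F\subseteq\mathcal S_b$ be a union of $j$ chains under inclusion. Suppose that each member of $\mathcal F$ is crossed by at most $h$ links of $L(S)$. Then $S$ has a partition of width at most $m+2j(b+h)$ that cuts every link of $L(S)$ crossing a member of $\mathcal F$.*

**Proof:** Consider one chain $A_1\subseteq\dots\subseteq A_k$, and add $A_0=\emptyset$ and $A_{k+1}=R$. Split off the nonempty sets $S\cap(A_{i+1}-A_i)$ one at a time. Every set that occurs has the form $S'=S\cap(A_i-A_{i'})$, so it belongs to $\mathcal S_{m+2b}$.

Break the runs of $S$ at the links that cross $A_i$ or $A_{i'}$. This gives at most $m+2h$ pieces, each inside $S'$ or disjoint from it. Hence $S'$ has at most $m+2h$ runs. Now apply the next chain to each part, and continue in this way. □

The chains will come from the set $T^+(S)$. For $t\ge0$, join two members of $T^+(S)$ when their $\rho$-distance is at most $2t$, and let $k(t)$ be the number of connected components. If $k(t)\ge2$, each component $Z$ defines a *moat of $S$ at time $t$*, namely $\{e\in R:\rho(e,Z)\le t\}$. The moats at a given time are pairwise disjoint, and each contains some but not all of $S$. We call $S$ *cohesive* if each of its moats is crossed by a link of $L(S)$. A singleton has no moats and is cohesive.

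**Theorem 3.2.** *Let $S$ be $m$-simple and let $M$ be a positive integer.*

(a) *$S$ has a partition into cohesive sets of width at most $2m(m+1)$.*

(b) *If $S$ is cohesive, it has a partition that cuts links of $L(S)$ of total weight at least $\mu(S)/2-\ell(S)/M$. The width is at most $m+2(2m+1)(2m+1+M)$.*

**Proof:** A moat of a set with at most $m$ runs is a union of at most $2m+1$ balls.

(a) While some part is not cohesive, split it along one of its moats that none of its links crosses. Each of the two new sets is a union of runs of that part, and has fewer runs than it. Thus every set arises after at most $m$ splits, each using at most $2m+1$ further balls.

(b) We measure a collection of moats by integrating over $t$ the number of its members at time $t$. By Kruskal's algorithm,

$$\int_0^\infty (k(t)-1)\,dt=\mu(S)/2,$$

so the collection of all moats has measure at least $\mu(S)/2$.

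We claim that the moats crossed by a link $(e,f)$ have measure at most $w(e,f)$. Let $t_e$ and $t_f$ be the $\rho$-distances from $e$ and $f$ to $T^+(S)$, and put

$$t^*=\tfrac12\,(t_e+t_f+\rho(e,f))\ \ge\ \max\{t_e,t_f\}.$$

For $t\ge t^*$, the members of $T^+(S)$ nearest to $e$ and to $f$ are in the same component, so no moat separates $e$ from $f$. At most one moat contains $e$ at any time, and none does before time $t_e$. The same holds for $f$. The measure in question is therefore at most $(t^*-t_e)+(t^*-t_f)=\rho(e,f)$, which proves the claim.

It follows that the moats crossed by more than $M$ links of $L(S)$ have measure at most $\ell(S)/M$. Let $\mathcal F$ consist of the other moats. Their measure is at least $\mu(S)/2-\ell(S)/M$, and each is crossed by a link because $S$ is cohesive. By the claim, the links crossing them have at least this total weight.

Finally, the moats whose component contains a given member of $T^+(S)$ form a chain. Apply Theorem 3.1 with $j=b=2m+1$ and $h=M$. □

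A set $F\subseteq R$ is a set of *anchors* if it contains the first and last serviced edges of every reference route. If vehicle $p$ services the anchors $g_1,\dots,g_k$ in this order, its *polygon* is $o,g_1,\dots,g_k,o$. Let $\sigma_p$ be the $\rho$-length of this polygon, with $\sigma_p=0$ for an unused vehicle, and put $\sigma=\sum_p\sigma_p$.

The cost of route $p$ is at least $\rho(o,g_1)+\rho(g_k,o)$ plus the weight of its links. Therefore

$$0\ \le\ \ell(R)-\sum_{(g,g')}\rho(g,g')\ \le\ \mathrm{OPT}-\sigma,\tag{2}$$

where the sum is over the pairs of successive anchors of a vehicle.

**Theorem 3.3.** *For all positive integers $K$, $N$ and $M\ge2$ there is a computable integer $W$ with the following property. For every set of at most $N$ anchors, $R$ has a partition $\mathcal B$ of width at most $W$ such that:*

(a) *each anchor forms a part by itself;*

(b) $\sum_{B\in\mathcal B}\ell(B)\le\mathrm{OPT}-\sigma+\mathrm{OPT}/M$;

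(c) $\sum_{B\in\mathcal B}\mu(B)\le4\,\mathrm{OPT}/M$.

**Proof:** The set $R$ is $K$-simple. We apply Theorem 3.1 to it with $b=1$, $h=NM$ and at most $2N$ chains. Each anchor gives a chain consisting of its singleton, which at most two links cross. Each pair $(g,g')$ of successive anchors gives the chain of those balls around $g$ that have radius $t<\rho(g,g')$ and are crossed by at most $NM$ links.

A link $(e,f)$ crosses the balls around $g$ for an interval of radii of length $|\rho(g,e)-\rho(g,f)|\le w(e,f)$. Hence the radii for which more than $NM$ links cross have measure at most $\mathrm{OPT}/(NM)$. Every ball of the chain contains $g$ but not $g'$, so it is crossed by a link lying between them on their route. The cut links between $g$ and $g'$ therefore weigh at least $\rho(g,g')-\mathrm{OPT}/(NM)$.

There are at most $N$ pairs, and different pairs have no links in common. By (2), this first partition satisfies (b). It also satisfies (a), and both properties are preserved by refinement.

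Apply Theorem 3.2(a) to every part and call the result $\mathcal B_1$. Obtain $\mathcal B_{i+1}$ from $\mathcal B_i$ by applying Theorem 3.2(b) to every part, and then Theorem 3.2(a) to every new part. Let $\ell_i$ and $\mu_i$ be the sums of $\ell$ and $\mu$ over $\mathcal B_i$. Then

$$\ell_i-\ell_{i+1}\ge\mu_i/2-\mathrm{OPT}/M.$$

Summing over $i=1,\dots,M$ gives $\sum_i\mu_i\le4\,\mathrm{OPT}$, so one of $\mathcal B_1,\dots,\mathcal B_M$ satisfies (c). We obtain $W$ by iterating the width bounds of Theorem 3.2 at most $M$ times. □

The parts of $\mathcal B$ will be called *blocks*. Their number need not be bounded by a constant.

## 4. The routing part

A *plan* is a family of $K$ routes that service each required edge once, with no restriction on the loads. It defines an *assignment* $\pi:R\to I$.

Order the edges of any set $S\subseteq R$ by their first traversal in $\mathcal A(S)$. An assignment $\pi$ is *compatible* with a partition $\mathcal B$ if two conditions hold on each block $B$:

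- $\pi$ is nondecreasing in the order of $B$;
- $\pi$ uses only vehicles that service some edge of $B$ in the reference solution.

Suppose that a vector $v(e,p)\in\{0,\dots,n^2\}^J$ is given for every $e\in R$ and $p\in I$. The *profile* of an assignment $\pi$, defined on $R$ or on a subset of it, is $\sum_e v(e,\pi(e))$. The vectors will be chosen in Section 5.

**Theorem 4.1.** *For constant $K$, $W$ and $J$, a list of plans with the following property can be computed in polynomial time. For every partition $\mathcal B$ of $R$ of width at most $W$ and every compatible assignment $\pi$, the list contains a plan with the same profile as $\pi$ and with cost at most*

$$\mathrm{OPT}+\sum_{B\in\mathcal B}\big[(\alpha-1)\ell(B)+23K\mu(B)\big].$$

**Proof:** A *partial plan* for $S\subseteq R$ is a family of at most $W$ walks, each labelled with a vehicle, that service each edge of $S$ once and no other edge. Its *interface* is the multiset of triples (vehicle, first node, last node) of its walks. Let $y_{ep}$ be the number of times that vehicle $p$ deadheads edge $e$. The *charge* of the partial plan is

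$$c(S)+\sum_{p\in I}\sum_{e\in E}c_e\min\{y_{ep},2\}.$$

The charge of a union is at most the sum of the charges. Adding a deadheading path increases the charge by at most the cost of the path.

We first define the *basic* partial plans. For $S=\{e\}$, such a plan is a single traversal of $e$, in either direction, by any vehicle. For $|S|\ge2$, we make three choices:

- a set $T\subseteq S$ with $2\le|T|\le2W+1$;
- an interface of at most $W$ triples whose nodes are ends of edges of $T$;
- a division of the ordered set $S$ into consecutive groups $S_1,\dots,S_K$, where $S_p$ is empty if $p$ does not occur in the interface.

Each triple is realized by a deadheading path in $H(T)$. If $S_p\ne\emptyset$, one path of vehicle $p$ is preceded by a closed excursion from its first node. The excursion takes a shortest path to the start of $S_p$, services $S_p$ along $\mathcal A(S)$, and returns by a shortest path. There are polynomially many basic partial plans for each $S$.

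Take a block $B$ with $|B|\ge2$. Choose $T=T^+(B)$, the interface of the runs of $B$, and the groups defined by $\pi$. These choices are allowed because $\pi$ is compatible. By Theorem 2.1, the paths of one vehicle in $H(T)$ contribute at most $4\mu(B)$ to the charge, however many they are. The two connections of its excursion contribute at most $12\mu(B)$. Different vehicles use disjoint portions of $\mathcal A(B)$. The charge is therefore at most

$$c^*(B)+(\alpha-1)\ell(B)+(7+16K)\mu(B)\ \le\ c^*(B)+\Delta(B),\tag{3}$$

where $\Delta(B)=(\alpha-1)\ell(B)+23K\mu(B)$. For a singleton block, the reference traversal satisfies the same bound.

Now fill a table indexed by a nonempty set $S\in\mathcal S_W$, an interface and a profile, in increasing order of $|S|$. Each entry stores a candidate of least charge, if there is one. The candidates are the basic partial plans and all *combinations* of two stored plans whose sets partition $S$. In a combination, walks with the same label may be concatenated in any order by shortest paths, and at most $W$ walks must remain. The table has polynomial size, and each pair of entries has a constant number of combinations. A stored plan consists of at most $n$ basic plans and $2Wn$ further paths. Thus the computation is polynomial.

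Consider a set $S$ that occurs in the splitting process defining $\mathcal B$. We claim that the entry for $S$, the interface of its runs and the profile of $\pi$ on $S$ has charge at most

$$c^*(S)+\sum_{B\subseteq S}\Delta(B).$$

For a block, this is (3). Suppose that $S$ is split into $S'$ and $S''$. The runs of $S$ arise by concatenating the runs of $S'$ and $S''$ with shortest paths of total cost $c^*(S)-c^*(S')-c^*(S'')$. The two stored plans have the same interfaces as those runs, so the same concatenations can be applied to them. The claim follows by induction.

Finally, take each entry for $R$ that has at most one walk per vehicle, and join the ends of each walk to the depot. While some $y_{ep}\ge3$, delete two deadheading copies of $e$ from route $p$. This is the reduction used for elemental routes in [1]. It keeps the multigraph of the route even and connected, so we obtain a plan whose cost equals its charge. Put this plan in the list. For the entry in the claim, the depot paths cost $\mathrm{OPT}-c^*(R)$, which gives the stated bound. □

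## 5. The assignment part

Given $D\subseteq R$, sets $I(e)\subseteq I$ for $e\in D$, and numbers $b_p$, consider the linear relaxation of the GAP:

$$\begin{aligned}
&\sum_{p\in I}x_{ep}=1 &&\text{for all } e\in D,\\
&\sum_{e\in D}d_ex_{ep}\le b_p &&\text{for all } p\in I,\\
&x\ge0,\quad x_{ep}=0 &&\text{if } p\notin I(e).
\end{aligned}\tag{4}$$

Vehicle $p$ *takes part* in $e$ if $x_{ep}>0$. An edge is *shared* if at least two vehicles take part in it. We need the following standard properties.

**Theorem 5.1.** *Let $x$ be a vertex of the polytope (4).*

(a) *At most $K-1$ edges are shared.*

(b) *The vehicles can be divided into two classes so that a vehicle of each class takes part in every shared edge.*

(c) *If the demands are unit and the $b_p$ are integers, no edge is shared.*

**Proof:** Consider the bipartite graph on $D\cup I$ in which $e$ is adjacent to $p$ when $x_{ep}>0$. Along a cycle, we could alternately raise and lower the amounts $d_ex_{ep}$, in either direction, without changing any sum in (4). Hence this graph is a forest.

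If $s$ edges are shared, they and the vehicles induce a forest with $s+K$ nodes and at least $2s$ adjacencies. This gives (a). For (b), root each tree at a vehicle and classify the vehicles according to whether their depth is 0 or 2 modulo 4. A shared edge has a parent and a child, and they belong to different classes. Part (c) is the integrality of the transportation polytope. □

Fix a constant $M\ge2$ and write $\lambda=\mathrm{OPT}/M$. The walk $\mathcal A(R)$ costs at most $\frac32\mathrm{OPT}$. Divide it into $2M$ intervals of equal cost, and group the required edges according to the interval containing the midpoint of their first traversal, breaking ties arbitrarily. This gives a computable partition of $R$ into at most $2M$ *cells*, each of $\rho$-diameter at most $\lambda$.

Let the set $F$ of anchors consist of:

- the first and last serviced edges of each reference route;
- for each vehicle $p$ and cell $C$, one edge of $C$ serviced by $p$ in the reference solution, if there is one;
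- all edges of demand greater than $Q/M$.

The total demand is at most $KQ$, so $|F|\le2K+2KM+KM\le5KM$. Let $W$ and $\mathcal B$ be given by Theorem 3.3 with $N=5KM$. By Theorem 2.1(a), each block has $\rho$-diameter at most $12\lambda$.

An edge $e$ is *close* to vehicle $p$ if $\rho(e,g)\le14\lambda$ for some anchor $g$ that $p$ services in the reference solution.

**Theorem 5.2.** *For constant $K$ and $M$, a list of plans can be computed in polynomial time that contains a plan $P$ with the following properties.*

(a) *$P$ costs at most $\mathrm{OPT}+(\alpha-1)(\mathrm{OPT}-\sigma)+93K\lambda$.*

(b) *Each anchor is serviced by the same vehicle in $P$ as in the reference solution.*

(c) *There is a fractional assignment $x$ of $R$, with loads at most $Q$, that agrees with $P$ except on its shared edges and on at most $K$ further edges. None of these exceptional edges is an anchor, and each is close to every vehicle that takes part in it.*

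(d) *The assignment $x$ satisfies (a) and (b) of Theorem 5.1. If the demands are unit, it has no shared edges.*

**Proof:** *Step 1: a compatible assignment.* For each block $B$, lay out its edges on a line, in their order, as consecutive intervals of lengths $d_e$. Cover the same segment with consecutive intervals for the vehicles $1,\dots,K$, whose lengths are their reference loads within $B$. Let $I(e)$ be the set of vehicles whose intervals overlap that of $e$ in positive length.

With these sets, $D=R$ and $b_p=Q$, the overlaps define a solution of (4). Let $x^0$ be a vertex of this polytope and let $D_0$ be its set of shared edges. Then $|D_0|\le K-1$. Also $D_0\cap F=\emptyset$, because the anchors are singleton blocks. For each $e$, choose a vehicle $\pi(e)$ that takes part in $e$ under $x^0$. If $e$ precedes $f$ in a block, then $\max I(e)\le\min I(f)$. Hence $\pi$ is compatible with $\mathcal B$.

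We will use the following fact:

$$\text{if } p\in I(f)\text{, then every edge in the cell of } f \text{ is close to } p.\tag{5}$$

Indeed, in the reference solution $p$ services some edge $f'$ of the block of $f$, and so it has an anchor in the cell of $f'$. The distance to this anchor is at most $\lambda+12\lambda+\lambda$.

*Step 2: rounding the demands.* Put $F'=F\cup D_0$. For each vehicle $p$ and cell $C$, let $s_{pC}$ be the total demand of the edges of $C-F'$ that $\pi$ assigns to $p$. If there are such edges, let $g_{pC}$ be one of largest demand, and call that demand $\gamma_{pC}$. Let $D_1$ be the set of all the edges $g_{pC}$.

The set $F'$, the values of $\pi$ on it, and the edges $g_{pC}$ involve only a constant number of edges. The algorithm tries all possibilities for these data and unites the resulting lists. We follow the correct choice.

Call a pair $(e,p)$ *forbidden* in any of these cases:

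- $e\in F'$ and $p\ne\pi(e)$;
- $e=g_{qC}$ for some $q\ne p$;
- $e\in C-F'$, and either $g_{pC}$ is undefined or $d_e>\gamma_{pC}$.

The vectors $v(e,p)$ have one coordinate that counts forbidden pairs and one coordinate for each $(p,C)$. A forbidden pair has a 1 in the first coordinate. Any other pair with $e\in C-F'$ has $\lceil n^2d_e/\gamma_{pC}\rceil$ in coordinate $(p,C)$. All remaining entries are zero.

Theorem 4.1 gives a plan $P$ with the same profile as $\pi$. By Theorem 3.3, its cost is at most

$$\mathrm{OPT}+(\alpha-1)(\mathrm{OPT}-\sigma+\lambda)+92K\lambda,$$

which implies (a). Let $\tilde\pi$ be the assignment of $P$. Since $\pi$ uses no forbidden pair, neither does $\tilde\pi$. Thus the two agree on $F'\cup D_1$, and (b) follows.

Define $\tilde s_{pC}$ from $\tilde\pi$ as $s_{pC}$ was defined from $\pi$. Both are zero if $g_{pC}$ is undefined. Otherwise, the equality of the profiles gives

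$$\tilde s_{pC}\le s_{pC}+\gamma_{pC}/n,\tag{6}$$

because at most $n$ terms are rounded up.

*Step 3: restoring the loads exactly.* In each cell, $\sum_p\tilde s_{pC}=\sum_ps_{pC}$. Start from $\tilde\pi$. Let each vehicle with $\tilde s_{pC}>s_{pC}$ give up its excess as a fraction of the edge $g_{pC}$, and distribute these amounts so as to cancel the deficits in the cell. By (6), each fraction given up is at most $1/n$. Both a giving and a receiving vehicle are assigned some edge of $C$ by $\pi$, so (5) shows that the edge is close to both. Next, divide the edges of $D_0$ as $x^0$ does. By (5), this also uses only close pairs.

The resulting fractional assignment has the same loads as $x^0$. Its restriction to $D=D_0\cup D_1$ is therefore feasible for a second system (4). In this system, $I(e)$ is the set of vehicles to which $e$ is close, and $b_p$ is $Q$ minus the load that $\tilde\pi$ gives to $p$ outside $D$. The restriction satisfies

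$$\sum_{e\in D}\big(1-x_{e,\tilde\pi(e)}\big)\le|D_0|+|D_1|/n\le K.$$

Take a vertex $x$ that minimizes the left-hand side, and extend it by $\tilde\pi$ outside $D$. An edge that is not shared and changes its vehicle contributes 1 to the sum, so there are at most $K$ such edges. Since $D\cap F=\emptyset$, this proves (c). Part (d) follows from Theorem 5.1. □

## 6. Approximation results on the CARP

**Theorem 6.1.** *Let $K\ge1$ and $0<\varepsilon\le1$ be fixed. For every CARP instance that has a $K$-route, each of the following can be computed in polynomial time. In all three cases every required edge is serviced exactly once.*

(a) *$K$ routes of load at most $Q$ and one route of load at most $\varepsilon Q$, with total cost at most $(3/2+\varepsilon)\,\mathrm{OPT}$.*

(b) *$K$ routes of load at most $(1+\varepsilon)Q$, with total cost at most $(\alpha+\varepsilon)\,\mathrm{OPT}$.*

(c) *If all required edges have unit demand, a $K$-route of cost at most $(\alpha+\varepsilon)\,\mathrm{OPT}$.*

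**Proof:** Take $M=\lceil205K/\varepsilon\rceil$, so that $205K\lambda\le\varepsilon\,\mathrm{OPT}$, and compute the list of Theorem 5.2. For each plan in it, try every way of deleting at most $2K$ edges from the service sequences and reinserting them. They may be placed in any positions and orientations, either in these sequences or in one new sequence. There are polynomially many possibilities. Return the cheapest that meets the restrictions on fleet and loads of the case considered. It remains to exhibit a good one.

Let $P$ and $x$ be as in Theorem 5.2. Move each exceptional edge that is not shared to the vehicle given by $x$, inserting it after an anchor at distance at most $14\lambda$. No anchor is moved, and each insertion costs at most $56\lambda$. Then delete the shared edges from the sequences. The $K$ routes now have loads at most $Q$ and total cost at most

$$\mathrm{OPT}+(\alpha-1)(\mathrm{OPT}-\sigma)+149K\lambda.\tag{7}$$

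Only the shared edges remain to be serviced. There are at most $K-1$ of them and none is an anchor, so their total demand is at most $KQ/M\le\varepsilon Q$.

For unit demands there are no shared edges, and (c) follows. For (b), insert each shared edge in the route of a vehicle that takes part in it. This adds at most $56K\lambda$ to (7).

For (a), the spare vehicle services the shared edges. Of the two classes of vehicles given by Theorem 5.2(d), choose one whose polygons have total length at most $\sigma/2$, and concatenate these polygons at $o$. Every shared edge $e$ is within $14\lambda$ of an anchor $g$ on one of them. Add the detour $g,e,g$ for each shared edge, and then skip the anchors and the intermediate visits to $o$. We obtain a sequence $o,e_1,\dots,e_s,o$ through the shared edges, of $\rho$-length at most $\sigma/2+28K\lambda$.

Join successive members of this sequence by shortest paths between their nearest ends. Each $e_i$ then has to be traversed at most twice, whereas the $\rho$-length counts its cost once. By (1), $c_{e_i}\le28\lambda$. The spare route thus costs at most $\sigma/2+56K\lambda$. Adding (7), and using $\alpha\le3/2$ and $\sigma\le\mathrm{OPT}$, the total is at most

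$$\mathrm{OPT}+(\alpha-1)(\mathrm{OPT}-\sigma)+\frac{\sigma}{2}+205K\lambda\ \le\ \Big(\frac32+\varepsilon\Big)\mathrm{OPT}.\qquad\square$$

Part (a) needs no subroutine stronger than that of [4]. Parts (b) and (c) benefit from any progress on the metric TSP, since a ratio $\beta$ for that problem yields $\beta+\varepsilon$ for the RPP, for every fixed $\varepsilon>0$ [10, Theorem 1.2].

The next statement is the known lower bound [6]. We include its short proof to show that it applies to the setting of Theorem 6.1(a).

**Theorem 6.2.** *Let $K\ge2$ be fixed and suppose that $\mathrm P\ne\mathrm{NP}$. On the instances that have a $K$-route, no polynomial algorithm always finds one. Nor does any polynomial algorithm always find routes of load at most $Q$ and total cost less than $\frac32\mathrm{OPT}$, whatever number of vehicles it uses.*

**Proof:** Take an instance of Partition, consisting of positive integers at most $Q$ with sum $2Q$. Join the depot to a node $v$ by a nonrequired edge of cost 1. Attach to $v$ pendant edges of cost 0 with these integers as demands. Attach to the depot $K-2$ pendant edges of cost 0 and demand $Q$.

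If the integers can be divided into two equal sums, there is a $K$-route and $\mathrm{OPT}=4$. Otherwise there is no $K$-route, and every solution with more vehicles sends at least three routes to $v$, at a cost of at least 6. Running either algorithm for its polynomial time bound and checking the output would therefore decide Partition. □

In the usual version of the problem the fleet is not limited, and the spare vehicle needs no special provision.

**Theorem 6.3.** *Let the positive integer $\kappa$ and $\varepsilon>0$ be fixed. On instances of total demand at most $\kappa Q$, with no limit on the fleet, the CARP and the metric CVRP with unsplittable demands have polynomial $(3/2+\varepsilon)$-approximation algorithms. For $\kappa\ge2$, no ratio below $3/2$ is possible unless $\mathrm P=\mathrm{NP}$.*

**Proof:** Two routes of total load at most $Q$ can be joined at the depot. Hence some optimal solution has at most one route of load at most $Q/2$, and so at most $2\kappa$ routes. Apply Theorem 6.1(a) with $K=2\kappa$. A CVRP instance becomes a CARP instance when each customer's demand is placed on a pendant edge of cost 0. The instances in Theorem 6.2 with $K=2$ have this form and total demand $2Q$, which gives the lower bound. □

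For $K\ge3$, the ratio in Theorem 6.1(a) cannot be proved by comparison with the cutting plane bound of [1]. That bound is $c(R)$ plus the least cost of a deadheading vector $z\ge0$ satisfying two families of inequalities. For a nonempty set $S\subseteq V-\{1\}$, let $\delta(S)$ be its edge cutset, let $\delta_R(S)=\delta(S)\cap R$, and let $D(S)$ be the demand of the edges with an end in $S$. The inequalities are

$$z(\delta(S))\ge2\lceil D(S)/Q\rceil-|\delta_R(S)|,\qquad z(\delta(S))\ge1\ \text{ if } |\delta_R(S)| \text{ is odd}.$$

Take $Q=2K$. Join the depot to a node $v$ by $2K$ parallel edges of cost 1 and demand 1, and attach to $v$ a further $K-1$ pendant edges of cost 0 and demand $Q$. Setting $z=0$ on the parallel edges and $z=2K$ on the pendant edges satisfies all the inequalities, so the bound is $2K$. However, a vehicle that services a pendant edge is full and must deadhead two parallel edges. Every solution therefore costs at least $4K-2$, with any number of vehicles, and the ratio to the bound is at least $2-1/K$. Deadheading of this kind motivates the disjoint paths inequalities of [2].

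Our algorithm is of theoretical interest only, because $W$ grows very quickly with $K$ and $1/\varepsilon$. We leave open whether the $\varepsilon$ in the ratio can be removed, and whether $3/2+\varepsilon$ is attainable when the number of vehicles is not bounded. By Theorem 6.3, unless P = NP, any NP-hardness proof for a constant above 3/2 must use instances that need an unbounded number of vehicles.
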